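# Universality and undecidability of the subgradient method for two strongly convex objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

The scalarization-free subgradient method of Bello Cruz has been analyzed under a hypothesis on the sequence that it generates. We show that without this hypothesis the method is a universal dynamical system. Every generic smooth flow on a compact manifold, and every one without equilibria, is reproduced by the method on a problem with two strongly convex objectives that are smooth outside a hyperplane. For small harmonic steps and starting points near the embedded manifold, the cluster sets of the runs are exactly the limit sets of the flow. The weakly efficient points on the manifold are exactly the equilibria.

The method also simulates Turing machines. For the steps $(k+1)^{-\gamma}$, with $1/2<\gamma\le1$, there is one semialgebraic strongly convex problem, with two objectives and eleven variables, on which it is undecidable whether the run from a given rational point has a weakly efficient cluster point. With sufficiently small steps, both simulations extend to every scale-invariant weighting rule based on the Gram matrix of the subgradients that, at some positive definite matrix, is smooth, has nonzero derivative and gives a direction of strict descent.

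**Keywords:** Subgradient method, vector optimization, weakly efficient points, universal dynamics, undecidability.

**Mathematics Subject Classification (2020):** 90C29, 90C25, 37N40, 03D35.

## 1 Introduction

We begin with the notation. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $B[x;\varepsilon]$ is a closed ball. In $\mathbb R^2$, the relations $\preceq$ and $\prec$ are understood componentwise, $\mathbf 1=(1,1)$, and $\Delta=\{w\succeq0:\langle w,\mathbf 1\rangle=1\}$. A set is called *semialgebraic* if it is a finite Boolean combination of polynomial inequalities with rational coefficients. A map is semialgebraic if its graph is.

Given $f:\mathbb R^n\to\mathbb R^2$ with convex components, consider the problem

$$\min_{x\in\mathbb R^n}\ f(x). \tag{1}$$

Its solution set $S^*$ consists of the weakly efficient points, that is, the points $x^*$ such that no $x$ satisfies $f(x)\prec f(x^*)$. Equivalently, $x^*$ minimizes $\langle w,f\rangle$ for some $w\in\Delta$. We write $U\in\partial f(x)$ when the $i$th row of the $2\times n$ matrix $U$ is a subgradient of $f_i$ at $x$.

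Descent methods solve smooth vector problems without fixing weights in advance; see [12, 14, 15]. Bello Cruz [3] carried this idea to nonsmooth convex problems, where the objective values need not decrease. His convergence theorem states that all cluster points of the generated sequence $\{x^k\}$ are weakly efficient, provided that

$$\text{there exists } x \text{ with } f(x)\preceq f(x^k) \text{ for all large } k. \tag{2}$$

Condition (2) concerns the output of the method. In the scalar case, the existence of a minimizer is enough for convergence [1]. It is therefore natural to ask how the vector method behaves when (2) is not assumed, and which condition on the data characterizes its success.

We answer both questions, already for two strongly convex objectives with a single kink.

* **The method reproduces essentially any flow** (Theorem 1). This holds for every smooth vector field on a compact $d$-manifold that has finitely many zeros, with distinct eigenvalues at each. The problem has $2d+2$ variables, the steps must be small, and the run must start near an embedded copy of the manifold. If the field has no zeros, then no cluster point is weakly efficient.
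* **No decidable condition characterizes success** (Theorem 2 and Corollary 1). For each $\gamma\in(1/2,1]$ there is a fixed semialgebraic problem on which the method, with steps $(k+1)^{-\gamma}$, executes the Turing machine encoded in its starting point. It converges to a solution if the machine halts. Otherwise it stays a fixed distance away from $S^*$.

The closest results known to us are of three kinds. First, adaptive weights give convergence to Pareto stationarity on smooth problems under broad conditions [16], but can fail when the gradients are noisy [13, 25], and non-affine aggregation of gradients destroys monotonicity [6]. Our subgradients are exact.

Second, the scalar subgradient method can behave pathologically on nonconvex Lipschitz functions [10, 19], and several other methods have surprising convex counterexamples [5]. For the scalar subgradient method, however, either convexity [1] or semialgebraicity [11] forces the cluster points of bounded runs with the usual steps to be critical. With two objectives, the two properties together do not suffice.

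Third, universality or Turing completeness has been proved for competing species [21], potential wells [23], ideal fluids [8] and learning in games [2]. We are not aware of such a theorem for a standard first-order method on strongly convex problems.

The proof has one main idea. The iterates cross the kink back and forth, and the slopes of the kink determine the weights. These slopes can be prescribed at each point without changing the objectives on the kink and without destroying convexity. Thus the weight becomes an arbitrary scalar feedback in a controllable linear system. We combine this with classical tools: Takens' embedding [22], stabilization by Gramians [9], asymptotic pseudotrajectories [4], and the encoding of stacks by affine maps [7, 17, 20]. We prove the versions that we need.

The article is organized as follows. Section 2 describes the method and the weighting rules. Section 3 contains three preliminary lemmas. Section 4 proves universality, and Section 5 proves undecidability.

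## 2 Subgradient methods with adaptive weights

A *rule* is a map $w$ from the positive semidefinite $2\times2$ matrices to $\Delta$. Throughout, the exogenous steps satisfy

$$\beta_k>0,\qquad \beta_k\to0,\qquad \sum_{k=0}^\infty\beta_k=\infty. \tag{3}$$

This includes the square summable steps of [3].

**Algorithm W**

**Initialization step:** Choose $x^0\in\mathbb R^n$.

**Iterative step:** Obtain $U^k\in\partial f(x^k)$, and let $\eta_k$ be the larger of the norms of its rows. Stop if $\eta_k=0$. Otherwise set

$$H^k=U^k(U^k)^T,\qquad t_k=\frac{\beta_k}{\eta_k},\qquad x^{k+1}=x^k-t_k(U^k)^Tw(H^k). \tag{4}$$

We call $\{x^k\}$ a *run*, and $\tau_k=\sum_{j<k}t_j$ its elapsed time.

For Problem (1), Algorithm A of [3] takes the step $v$ that minimizes $\frac12\|v\|^2+t_k\max_i(U^kv)_i$. By the minimax theorem, this is (4) with the *minimum norm rule*

$$w(H)\in\arg\min_{w\in\Delta}\langle Hw,w\rangle. \tag{5}$$

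Its stopping test $v=0$ will never be met in our examples. Repeating $f_2$ does not change its iterates, so our results on Algorithm A hold for any number of objectives greater than one.

**Definition 1.** *A rule is adaptive if $w(\lambda H)=w(H)$ for all $\lambda>0$, and there is a positive definite $H_0$ such that $w$ is $C^\infty$ near $H_0$, $Dw(H_0)\ne0$ and $H_0w(H_0)\succ0$.*

The last condition says that the step decreases both linearized objectives when the Gram matrix is $H_0$. The following rules are adaptive and semialgebraic. Where a formula is ambiguous, we take $w=\mathbf 1/2$.

* The minimum norm rule. Near $H_0=I$ it is given by $w_1=(H_{22}-H_{12})/(H_{11}+H_{22}-2H_{12})$.
* The rule $w_i\propto H_{ii}^{-1/2}$, which is the bargaining rule of [18] for two objectives. Take $H_0=I$.
* The rule $w_i\propto1+\max\{0,-H_{12}\}/H_{ii}$, which gives the direction of gradient surgery [24]. Take $H_0$ with diagonal entries $2$ and off-diagonal entries $-1$.

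**Proposition 1.** *A scale-invariant rule is adaptive in each of the following cases:*

*(a) on the positive definite matrices, it is real analytic and not constant;*

*(b) on the positive definite matrices, it is $C^\infty$ and satisfies $Hw(H)\succ0$.*

*Proof.* In case (a), $Dw$ cannot vanish on the open set of positive definite matrices with positive entries, and $Hw(H)\succ0$ holds on that set.

In case (b), it suffices to show that $w$ is not constant. Suppose that it is, with $w_2>0$, say. Take $H_{11}=\lambda^2$, $H_{12}=-\lambda/2$ and $H_{22}=1$. Then $(Hw)_1<0$ for small $\lambda>0$, a contradiction. □

Our examples have the following simple form.

**Definition 2.** *A map $f:\mathbb R^n\to\mathbb R^2$ has one kink if it is the componentwise maximum of two $C^2$ maps $f^+$ and $f^-$ with strongly convex components, with $f=f^+$ for $x_n\ge0$ and $f=f^-$ for $x_n\le0$.*

Both components of such a map are strongly convex. Outside the hyperplane $x_n=0$, its only subgradient is its Jacobian. On the hyperplane, **we always take $U=Df^+(x)$**. Remark 1 shows that in Theorems 1 and 2 almost no run uses this convention.

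## 3 Preliminaries

The first lemma shows that adding one column with positive entries to the subgradient matrix is enough to prescribe the weight.

**Lemma 1.** *Let $w$ be adaptive. There exist $c\in\mathbb R^2$ and a $C^\infty$ map $a(Q,\sigma)\succ\mathbf 1$, defined for symmetric $Q$ near $cc^T$ and real $\sigma$ near $0$, with the following property. If $a=a(Q,\sigma)$, then $w$ is $C^\infty$ near $Q+aa^T$ and*

$$-\langle c,w(Q+aa^T)\rangle=\sigma. \tag{6}$$

*If $w$ is semialgebraic, then $a$ can be taken semialgebraic and $c$ algebraic.*

*Proof.* The conditions on $H_0$ are open, so we take $H_0$ rational. Put

$$w_0=w(H_0),\qquad a_0=\frac{H_0w_0}{\sqrt{\langle H_0w_0,w_0\rangle}}.$$

After multiplying $H_0$ by a large integer, we have $a_0\succ\mathbf 1$. By the Cauchy–Schwarz inequality, $H_0-a_0a_0^T$ is positive semidefinite. It is nonzero and annihilates $w_0$. Hence it equals $cc^T$ for some $c\ne0$ orthogonal to $w_0$.

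Let $s(H)=-\langle c,w(H)\rangle$. Since $\langle\mathbf 1,w_0\rangle=1$, the vector $c$ is not a multiple of $\mathbf 1$. Therefore $Ds(H_0)\ne0$. On the other hand, $Ds(H_0)H_0=0$ by scale invariance.

The matrices $a_0v^T+va_0^T$, with $v\in\mathbb R^2$, form a plane in the three-dimensional space of symmetric matrices. This plane does not contain $H_0$, because its quadratic forms vanish on $a_0^\perp$. Thus $Ds(H_0)(a_0v^T+va_0^T)\ne0$ for some rational $v$.

The implicit function theorem now solves (6) with $a\in a_0+\mathbb Rv$. The solution is locally unique, so it is semialgebraic when $w$ is. □

For the rest of this section, $M$ is a smooth submanifold of some $\mathbb R^D$, of dimension $d\ge1$, without boundary and closed as a subset. The set $\Omega\subset M$ is compact. The vector field $V$ on $M$ is complete and of class $C^r$, with $2d+10\le r\le\infty$, and $\varphi_t$ is its flow. We speak of the *semialgebraic case* when $r$ is finite and $M$, $\Omega$ and $V$ are semialgebraic. Neighborhoods are then taken semialgebraic as well.

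**Definition 3.** *The field $V$ is admissible on $\Omega$ if it has finitely many zeros in some neighborhood of $\Omega$, and $DV$ has $d$ distinct complex eigenvalues at each of them.*

Fields without zeros are admissible, and so are generic fields. Set

$$N=2d+1,\qquad A=\operatorname{diag}(1,\dots,N),\qquad b=N^{-1/2}(1,\dots,1)^T.$$

The next lemma is a form of the derivative embedding of Takens [22].

**Lemma 2.** *Let $V$ be admissible on $\Omega$. There exist an open neighborhood $M'$ of $\Omega$, an embedding $\Psi:M'\to\mathbb R^N$ and a function $\sigma_0:M'\to\mathbb R$, both of class $C^{r-N}$, such that*

$$D\Psi(p)V(p)=-A\Psi(p)+\sigma_0(p)b. \tag{7}$$

*Moreover, $A\Psi(p)\in\mathbb Rb$ if and only if $V(p)=0$. In the semialgebraic case, $\Psi$ and $\sigma_0$ can be taken semialgebraic.*

*Proof.* The pair $(-A,b)$ is controllable. Hence there is an invertible matrix $T$, with algebraic entries, such that $Tb=(0,\dots,0,1)^T$ and the first $N-1$ entries of $-TAT^{-1}\xi$ are $\xi_2,\dots,\xi_N$.

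Let $\mathcal P$ be the space of polynomials on $\mathbb R^D$ of degree at most $2N+1$. For $q\in\mathcal P$, write $Vq$ for its derivative along $V$, and put

$$\Psi=T^{-1}(q,Vq,\dots,V^{N-1}q)^T.$$

The first $N-1$ entries of $T(D\Psi\,V+A\Psi)$ vanish. This defines $\sigma_0$ and gives (7). It also shows that $A\Psi(p)\in\mathbb Rb$ exactly when $(Vq,\dots,V^{N-1}q)(p)=0$.

We work in the neighborhood of Definition 3. Let $V(p)\neq0$, let $p'\ne p$, and let $v\ne0$ be tangent at $p$. Consider the linear maps

$$q\mapsto\Psi(p)-\Psi(p'),\qquad q\mapsto D\Psi(p)v,\qquad q\mapsto(Vq,\dots,V^{N-1}q)(p).$$

They are onto $\mathbb R^N$, $\mathbb R^N$ and $\mathbb R^{N-1}$, respectively. Indeed, $\mathcal P$ interpolates arbitrary jets of order $N$ at two points. In coordinates near $p$ in which $V=\partial_1$, each of the families $\{\partial_1^jq(p)\}_{j<N}$ and $\{\partial_v\partial_1^jq(p)\}_{j<N}$ consists of nonzero functionals of distinct orders, and so is linearly independent.

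The parameters $(p,p')$, $(p,v)$ and $p$ range over manifolds of dimensions $2d<N$, $2d<N$ and $d<N-1$. In each case, the pairs formed by a parameter and a polynomial in the corresponding kernel make up a $C^1$ manifold of dimension less than $\dim\mathcal P$. Its projection to $\mathcal P$ is a null set. So, for almost every $q$, none of the three expressions ever vanishes.

At a zero $p$ of $V$, we have $D(V^jq)(p)=Dq(p)DV(p)^j$. The eigenvalues of $DV(p)$ are distinct, so for almost every $q$ these covectors span the cotangent space. Almost every $q$ also takes distinct values at the finitely many zeros.

Thus, for almost every $q$, the map $\Psi$ is an injective immersion with the stated property. It is an embedding on a smaller, relatively compact neighborhood $M'$ of $\Omega$. In the semialgebraic case, the exceptional set of polynomials is semialgebraic and null, hence nowhere dense. We may then take $q$ with rational coefficients. □

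By (7), $\Psi(M')$ is invariant for the system $\dot u=-Au+\sigma b$ under a suitable scalar feedback. We now make it attracting, using a Gramian construction in the spirit of [9].

**Lemma 3.** *There exist a bounded open neighborhood $O$ of $\Psi(\Omega)$, maps $\pi:O\to M'$ and $\sigma:O\to\mathbb R$ that are bounded in $C^2$, and a Lipschitz function $\rho:O\to\mathbb R_+$, such that:*

*(a) $\pi(\Psi(p))=p$ and $\sigma(\Psi(p))=\sigma_0(p)$ whenever $\Psi(p)\in O$;*

*(b) $\rho(u)$ lies between two positive constant multiples of $\|u-\Psi(\pi(u))\|$;*

*(c) $\rho(u(t))\le e^{-2t}\rho(u(0))$ along every solution in $O$ of $\dot u=F(u):=-Au+\sigma(u)b$.*

*The maps $\pi$ and $\sigma$ are $C^\infty$ if $r=\infty$, and semialgebraic in the semialgebraic case.*

*Proof.* Identify $M'$ with $\Psi(M')$, and let $\pi$ be the nearest point projection, defined near $\Omega$. Let $\mathcal N_p$ be the normal space at $p$, and $P_p$ the orthogonal projection onto it. The field $F_0(u)=-Au+\sigma_0(\pi(u))b$ equals $V$ on the manifold.

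Fix $t_0>0$ so small that the orbits $p(t)=\varphi_t(p)$ starting near $\Omega$ remain in the domain of $\pi$ for $|t|\le2t_0$. For $\xi\in\mathcal N_p$, let $\xi(t)$ solve

$$\dot\xi=-DF_0(p(t))^T\xi=A\xi-\langle b,\xi\rangle\nabla(\sigma_0\circ\pi)(p(t)),\qquad\xi(0)=\xi.$$

The linearized flow preserves tangent spaces, so $\xi\mapsto\xi(t)$ is an isomorphism from $\mathcal N_p$ onto $\mathcal N_{p(t)}$. Define a symmetric operator $W_p$ on $\mathcal N_p$ by

$$\langle W_p\xi,\xi\rangle=\int_0^{t_0}e^{-6t}\langle b,\xi(t)\rangle^2\,dt.$$

If the integral vanishes, then $\dot\xi=A\xi$ and $\sum_j\xi_je^{jt}=0$ on $[0,t_0]$, which forces $\xi=0$. So $W_p$ is positive definite. An integration by parts gives

$$\frac d{dt}\Big|_{t=0}\langle W_{p(t)}\xi(t),\xi(t)\rangle\ge6\langle W_p\xi,\xi\rangle-\langle b,\xi\rangle^2. \tag{8}$$

For $\delta\in\mathbb R^N$, put

$$E_p(\delta)=\langle W_p^{-1}P_p\delta,P_p\delta\rangle=\max_{\xi\in\mathcal N_p}\{2\langle\xi,\delta\rangle-\langle W_p\xi,\xi\rangle\}.$$

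Define $E(u)=E_{\pi(u)}(u-\pi(u))$ and

$$g(p)=-W_p^{-1}P_pb,\qquad\sigma(u)=\sigma_0(\pi(u))+\langle g(\pi(u)),u-\pi(u)\rangle.$$

Take $\nu\in\mathcal N_p$. Let $\delta(t)$ solve the linearization of $\dot u=F(u)$ along $p(t)$, namely

$$\dot\delta=DF_0(p(t))\delta+\langle g(p(t)),P_{p(t)}\delta\rangle b,\qquad\delta(0)=\nu.$$

Parametrize $\mathcal N_{p(t)}$ by $\xi\mapsto\xi(t)$ in the maximum above. At $t=0$ the unique maximizer is $\xi=W_p^{-1}\nu$, and $\langle g(p),\nu\rangle=-\langle b,\xi\rangle$. The envelope theorem and (8) yield

$$\frac d{dt}\Big|_{t=0}E_{p(t)}(\delta(t))\le2\langle b,\xi\rangle\langle g(p),\nu\rangle-6E_p(\nu)+\langle b,\xi\rangle^2\le-6E_p(\nu). \tag{9}$$

Now replace $g$ by a polynomial map with rational coefficients that is uniformly close to it near $\Omega$. Then (9) still holds, with $-5E_p(\nu)$ on the right.

Let $\psi_t$ be the local flow of $F$. Since $E(p+\delta)=E_p(\delta)+O(\|\delta\|^3)$, the second-order Taylor polynomial of $\nu\mapsto E(\psi_t(p+\nu))$ is $E_{p(t)}(\delta(t))$. All maps involved are at least $C^4$, so we may differentiate this expansion in $t$. We obtain

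$$DE(p+\nu)F(p+\nu)\le-5E_p(\nu)+O(\|\nu\|^3)\le-4E(p+\nu)$$

in a small neighborhood $O$ of $\Omega$.

Take $\rho=\sqrt E$. Properties (a)–(c) follow. The function $\rho$ is Lipschitz, after shrinking $O$, because $\|DE\|$ is bounded by a constant times $\rho$. □

## 4 Analysis of the dynamics

Call $\mu:\mathbb R_+\to(0,\infty)$ a *gauge* if it is nonincreasing and

$$\mu(\tau+t)\ge e^{-t}\mu(\tau)\qquad\text{for all }\tau,t\ge0.$$

From now on, $C$ denotes constants that do not depend on the run or on the gauge. The next proposition is the basis of both theorems.

**Proposition 2.** *Let $w$ be adaptive, let $V$ be admissible on $\Omega$, and put $n=2d+2$. There exist a map $f:\mathbb R^n\to\mathbb R^2$ with one kink, an embedding $\iota:M'\to\mathbb R^n$ and $\varepsilon_0\in(0,1)$ with the following properties.*

*(a) Every run satisfies $1\le\eta_k\le C(1+\|x^k\|)$ and $x^{k+1}\neq x^k$.*

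*(b) For $p\in\Omega$, we have $\iota(p)\in S^*$ if and only if $V(p)=0$.*

*(c) Let $\mu$ be a gauge with $\mu(0)\le\varepsilon_0$, and let $p\in\Omega$. Suppose that a run satisfies $\|x^0-\iota(p)\|\le\mu(0)$ and $t_k\le\mu(\tau_k)$ for all $k$. Then there are points $p^k\in M'$, defined up to and including the first index, if any, with $p^k\notin\Omega$, such that $\|p^0-p\|\le C\mu(0)$ and*

$$\|x^k-\iota(p^k)\|\le C\mu(\tau_k),\qquad\|p^{k+1}-\varphi_{t_k}(p^k)\|\le Ct_k\mu(\tau_k). \tag{10}$$

*If $r=\infty$, then $\iota$ and $f^\pm$ are $C^\infty$. In the semialgebraic case $\iota$ is semialgebraic, and so is $f$ if $w$ is.*

*Proof.* **Step 1: the objectives.** Take $c$ from Lemma 1 and set

$$J(u)=cb^T+\mathbf 1(Au)^T.$$

The conclusions of Lemmas 2 and 3 are preserved if we replace $\Psi$, $\sigma_0$, $O$ by $\lambda\Psi$, $\lambda\sigma_0$, $\lambda O$, and $\sigma(u)$, $\pi(u)$, $\rho(u)$ by $\lambda\sigma(u/\lambda)$, $\pi(u/\lambda)$, $\rho(u/\lambda)$. We do so with a small rational $\lambda>0$. Since $\|b\|=1$, the pair $(J(u)J(u)^T,\sigma(u))$ is then as close to $(cc^T,0)$ as we wish, uniformly on $O$.

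By Lemma 1 and a cutoff, there is a $C^2$ map $a:\mathbb R^N\to\mathbb R^2$, with $a\succeq\mathbf 1$ everywhere and $a=\mathbf 1$ outside a compact set, such that

$$-\big\langle c,\ w\big(J(u)J(u)^T+a(u)a(u)^T\big)\big\rangle=\sigma(u)\qquad\text{for } u \text{ near }\Psi(\Omega). \tag{11}$$

Let $\chi:\mathbb R\to[0,1]$ be an even cutoff equal to $1$ near $0$. All cutoffs are taken $C^\infty$, except in the semialgebraic case, where they are $C^2$ and piecewise polynomial. Write $x=(u,z)\in\mathbb R^N\times\mathbb R$, and define $\iota(p)=(\Psi(p),0)$ and

$$f(u,z)=\langle b,u\rangle c+\tfrac12\big(\langle Au,u\rangle+Lz^2\big)\mathbf 1+|z|\,\big[\mathbf 1+\chi(z)(a(u)-\mathbf 1)\big]. \tag{12}$$

Let $f^\pm$ be obtained by writing $\pm z$ in place of $|z|$. The bracket is $\succeq\mathbf 1$, so $f$ is the componentwise maximum of $f^+$ and $f^-$.

In the Hessian of the last term of $f_i^\pm$, the $uu$ block is $\pm z\chi(z)\nabla^2a_i(u)$. Its norm is at most $1/2$ if the support of $\chi$ is small. Once $\chi$ is fixed, the other blocks are bounded on $\mathbb R^n$. The eigenvalues of $A$ are at least $1$. Hence, for a large integer $L$, all eigenvalues of $\nabla^2f_i^\pm$ are at least $1/4$. Thus $f$ has one kink.

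For large $L$ we also have $\partial_zf_i^+\ge1$ when $z\ge0$, and $\partial_zf_i^-\le-1$ when $z\le0$. Together with the boundedness of the Hessians, this gives (a).

**Step 2: the solutions.** We have $f(u,0)\prec f(u,z)$ for $z\ne0$. It follows that

$$S^*=\{(u,0):Au=-\langle c,w'\rangle b\ \text{ for some }w'\in\Delta\}.$$

If $\iota(p)\in S^*$, then $V(p)=0$ by Lemma 2. Conversely, if $V(p)=0$, then $A\Psi(p)=\sigma_0(p)b$ by (7). By (11), $\sigma_0(p)=-\langle c,w'\rangle$ for some $w'\in\Delta$. This proves (b).

**Step 3: one iteration.** Let $x^k=(u^k,z^k)$ be near $\iota(\Omega)$. Then

$$U^k=\big[\,J(u^k)+|z^k|Da(u^k),\ \ \pm\big(a(u^k)+L|z^k|\mathbf 1\big)\,\big]. \tag{13}$$

The sign of the last column does not affect $H^k$. So $H^k$ differs by $O(|z^k|)$ from the matrix in (11), and

$$-\langle c,w(H^k)\rangle=\sigma(u^k)+O(|z^k|).$$

Since $J(u)^Tw'=\langle c,w'\rangle b+Au$ for $w'\in\Delta$, iteration (4) gives

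$$u^{k+1}=u^k+t_kF(u^k)+O(t_k|z^k|),\qquad|z^{k+1}|=\big|\,|z^k|-t_kg_k\big|. \tag{14}$$

Here $g_k=\langle w(H^k),a(u^k)\rangle+L|z^k|$ lies in $[1,C_0]$ for a constant $C_0$.

In particular, $u^{k+1}$ is within $Ct_k(t_k+|z^k|)$ of the point reached from $u^k$ by the flow of $F$ in time $t_k$. Lemma 3 and (14) imply

$$\rho(u^{k+1})\le e^{-2t_k}\rho(u^k)+Ct_k(t_k+|z^k|),\qquad|z^{k+1}|\le\max\{|z^k|-t_k,\ C_0t_k\}. \tag{15}$$

**Step 4: induction.** Put $p^k=\pi(u^k)$ and $\mu_k=\mu(\tau_k)$. We claim that, as long as $p^0,\dots,p^{k-1}\in\Omega$,

$$|z^k|\le3C_0\mu_k,\qquad\rho(u^k)\le C_1\mu_k. \tag{16}$$

Choose $C_1$ larger than the Lipschitz constant of $\rho$, so that (16) holds for $k=0$. With the constant $C$ of (15), we also require

$$C_1(e^{-t}-e^{-2t})\ge C(1+3C_0)t\qquad\text{for } t\in[0,1].$$

Then choose $\varepsilon_0\le1/(3C_0)$ so small that Step 3 applies whenever (16) holds and $p^k\in\Omega$.

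Assume (16) and $p^k\in\Omega$. Since $3C_0\mu_k\le1$ and $t_k\le1$,

$$|z^k|-t_k\le3C_0(1-t_k)\mu_k\le3C_0\mu_{k+1},\qquad C_0t_k\le C_0\mu_k\le3C_0\mu_{k+1}.$$

The choice of $C_1$ gives $\rho(u^{k+1})\le C_1e^{-t_k}\mu_k\le C_1\mu_{k+1}$. This proves the claim.

The first inequality of (10) follows from (16) and Lemma 3(b). By (7) and Lemma 3(a), $D\pi(u)F(u)=V(\pi(u))+O(\rho(u))$. Applying $\pi$ to (14), we obtain $p^{k+1}=p^k+t_kV(p^k)+O(t_k\mu_k)$, which gives the second inequality. Finally, $\|p^0-p\|\le C\mu(0)$ because $\pi$ is Lipschitz near $\Psi(\Omega)$. □

The maps $\varphi_t$, for $0\le t\le T$, are uniformly Lipschitz on compact sets. Summing the errors in (10), we obtain

$$\|p^j-\varphi_{\tau_j-\tau_k}(p^k)\|\le C_T\,\mu(\tau_k) \tag{17}$$

whenever $0\le\tau_j-\tau_k\le T$ and $p^0,\dots,p^{j-1}\in\Omega$.

**Remark 1.** Near $\iota(\Omega)$ and outside the kink, the iteration has the form $x\mapsto x-\beta_kG(x)$, where $G$ is locally Lipschitz with a uniform constant, by (13). After decreasing $\varepsilon_0$, this map is locally bi-Lipschitz for $\beta_k\le\varepsilon_0$. Preimages of null sets are then null. Hence, for each fixed sequence $\{\beta_k\}$ in Theorems 1 and 2, almost every allowed starting point gives a run that never meets the kink. On such a run, there is no choice of subgradient to be made.

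We can now state the universality theorem. As usual, $\omega(p)$ is the set of cluster points of $\varphi_t(p)$ as $t\to\infty$.

**Theorem 1.** *Let $w$ be an adaptive rule, for instance (5). Let $M$ be a compact smooth manifold without boundary, of dimension $d\ge1$, and let $V$ be a $C^\infty$ vector field that is admissible on $M$. There exist a map $f:\mathbb R^{2d+2}\to\mathbb R^2$ with one kink and with $f^\pm$ of class $C^\infty$, a smooth embedding $\iota:M\to\mathbb R^{2d+2}$, and $\kappa,\varepsilon>0$, such that the following statements hold for steps satisfying (3).*

*(a) The point $\iota(p)$ is weakly efficient if and only if $V(p)=0$.*

*(b) Suppose that $\beta_k\le\varepsilon$ for all $k$. For every run starting within distance $\varepsilon$ of $\iota(M)$, we have $\tau_k\to\infty$, and there are $p^k\in M$ such that $\|x^k-\iota(p^k)\|\to0$ and, for every $T>0$,*

$$\lim_{k\to\infty}\ \max_{j:\,0\le\tau_j-\tau_k\le T}\|p^j-\varphi_{\kappa(\tau_j-\tau_k)}(p^k)\|=0.$$

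*(c) Fix steps with $\beta_k\le1/(k+1+1/\varepsilon)$. For every run starting within distance $\varepsilon$ of $\iota(M)$, there is $p\in M$ such that*

$$\|x^k-\iota(\varphi_{\kappa\tau_k}(p))\|\to0. \tag{18}$$

*Conversely, every $p\in M$ satisfies (18) for some run starting on $\iota(M)$. In particular, the cluster sets of these runs are exactly the sets $\iota(\omega(p))$, $p\in M$.*

*Proof.* Embed $M$ in some $\mathbb R^D$. For small $\kappa>0$, the time $t$ map of the field $\kappa V$ has Lipschitz constant at most $Ce^{|t|/4}$, for all real $t$. Replace $V$ by $\kappa V$, which is still admissible. Apply Proposition 2 with $\Omega=M$, and take $\varepsilon\le\varepsilon_0$. This gives (a), and $t_k\le\beta_k$ for every run.

For (b), use the gauge

$$\mu(\tau)=\max\Big\{\varepsilon e^{-\tau},\ \sup_k t_ke^{-\max\{\tau-\tau_k,0\}}\Big\}.$$

It satisfies $\mu(0)=\varepsilon$ and $t_k\le\mu(\tau_k)$. It tends to $0$ because $t_k\to0$. By (10) the run is bounded. Hence $\eta_k\le C$, and

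$$\tau_k\ge C^{-1}\sum_{j<k}\beta_j\to\infty. \tag{19}$$

Statement (b) now follows from (10) and (17).

For (c), the bound on the steps gives $\tau_k\le\log(1+\varepsilon k)$, and hence $t_k\le\varepsilon e^{-\tau_k}$. So we may use the gauge $\mu(\tau)=\varepsilon e^{-\tau}$. Put $q^k=\varphi_{-\tau_k}(p^k)$. By (10),

$$\|q^{k+1}-q^k\|\le C\varepsilon t_ke^{-3\tau_k/4}.$$

Thus $q^k$ converges to some $p\in M$, with

$$\|q^k-p\|\le C\varepsilon e^{-3\tau_k/4}. \tag{20}$$

Applying $\varphi_{\tau_k}$, we get $\|p^k-\varphi_{\tau_k}(p)\|\le C\varepsilon e^{-\tau_k/2}$. Together with (10), this proves (18).

For the converse, let $\Theta(p^0)$ be the point $p$ obtained from the run starting at $\iota(p^0)$. By (13) and (14), the triple $(u^{k+1},|z^{k+1}|,t_k)$ is a continuous function of $(u^k,|z^k|)$. So each $q^k$ depends continuously on $p^0$. The convergence $q^k\to\Theta(p^0)$ is uniform, by (19) and (20). Therefore $\Theta:M\to M$ is continuous.

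By (20) with $k=0$, the map $\Theta$ is within $C\varepsilon$ of the identity. For small $\varepsilon$ it is homotopic to the identity, so its degree modulo $2$ on each component of $M$ is one. Hence $\Theta$ is onto.

The last assertion follows from (18), because $\tau_k\to\infty$ and $t_k\to0$. □

For example, take a minimal linear flow on the $d$-torus. The cluster set of every run in (b) is nonempty, closed and forward invariant. It is therefore a whole embedded torus, and it contains no weakly efficient point. The suspension of any diffeomorphism of a compact manifold has no zeros, so (c) also produces runs that follow arbitrary orbits of horseshoes and solenoids.

## 5 Undecidability of convergence

A long computation in a bounded region needs ever higher precision. The precision available is of the order of the current step, which may decrease slowly. We therefore use a machine that acquires memory very slowly and regularly damps the accumulated errors.

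A *two-stack machine* has states $0,\dots,q_0$, of which $0$ is the halting state, and two stacks of symbols from $\{1,\dots,m\}$. In one step it reads its state and the two top symbols, where an empty stack reads as $0$. It then changes state and applies one of four operations to each stack:

* keep it;
* push a symbol;
* pop the top symbol, if the stack is nonempty;
* *clean* it, if the stack is empty.

Cleaning has no effect on the computation. Let $\ell_j$ be the largest total number of symbols on the stacks up to time $j$, and put $\Gamma=2m+1$.

**Lemma 4.** *Let $\alpha'>1$. There are a two-stack machine and a computable assignment of an initial configuration, with nonzero state and $\ell_0\ge1$, to each Turing machine $\mathcal M$, such that:*

*(a) the two-stack machine halts if and only if $\mathcal M$ halts on the empty input;*

*(b) $\Gamma^{\ell_j}\le\Gamma^{\ell_0}(j+1)^{\alpha'}$ for all $j$;*

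*(c) unless the machine halts first, each stack is cleaned between times $j$ and $j+C\ell_j$, where $C$ does not depend on $\mathcal M$ or $j$.*

*Proof.* Fix a universal one-tape Turing machine. Write its configurations as words over $m_0$ letters, with the state attached to the scanned cell. One of its steps changes at most two adjacent letters and lengthens the word by at most one.

Choose an integer $R$ with $(R+1)/R<\alpha'$. Then choose $m_1$ so large that $m=m_0+m_1$ satisfies $\Gamma^{R+1}\le m_1^{R\alpha'}$.

The first stack holds a counter, followed by a configuration of the universal machine. The counter is written in base $m_1$ with $m_1$ new letters, least significant digit first. Initially it consists of $R$ zeros, and the configuration encodes $\mathcal M$.

In one *round*, the machine moves this word to the second stack, cleans the first, moves the word back and cleans the second. During the first transfer it adds one to the counter. If the counter overflows, the machine lengthens it by $R$ zeros and performs one step of the universal machine, halting if that machine halts.

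A finite control can do all this, and a round takes a number of steps at most proportional to the length of the word. This proves (a) and (c).

If exactly $i$ overflows have occurred by time $j$, then $j+1\ge m_1^{Ri}$ and $\ell_j\le\ell_0+(R+1)i$. This gives (b). □

We encode stacks by real numbers as in [17, 20]. A stack $i_1i_2\dots i_l$, listed from the top, has the code

$$\sum_{j=1}^l2i_j\Gamma^{-j}\in[0,1].$$

Pushing $i$ acts on the code by $y\mapsto(y+2i)/\Gamma$, and popping $i$ by $y\mapsto\Gamma y-2i$. We let cleaning act by $y\mapsto y/\Gamma$, and keeping by the identity. A configuration with state $q$ and stack codes $c_1,c_2$ has the code $(4q+c_1,c_2)\in\mathbb R^2$.

To each state $q\ne0$ and each pair $i_1,i_2\in\{0,\dots,m\}$ of top symbols, associate the box

$$\big\{y:\ \Gamma(y_1-4q)\in[2i_1-\tfrac14,2i_1+\tfrac54],\ \ \Gamma y_2\in[2i_2-\tfrac14,2i_2+\tfrac54]\big\}.$$

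These boxes are disjoint; call them $P_1,\dots,P_I$. Each contains the codes of the corresponding configurations, with a margin of $1/(4\Gamma)$ in both coordinates.

On $P_i$, one step of the machine is represented by a rational affine map $T_i$ whose linear part is diagonal and positive. If $q'$ is the new state, then $T_iP_i\subset(4q',0)+[-1,2]^2$.

Let $M=\mathbb R^3\times S^1\subset\mathbb R^5$, with coordinates $(y_1,y_2,h,\theta)$. Call a point *ready* if $y\in P_i$ for some $i$, $0\le h\le I+1$ and $|\theta|\le1/5$. The next construction uses a clock with two phases, as in [7].

**Proposition 3.** *There are a compact semialgebraic set $\Omega\subset M$ and a complete semialgebraic $C^{20}$ field $V$, admissible on $\Omega$, whose only zero in $\Omega$ is $p^*=(0,0,0,0)$. Near $p^*$, the field is $(-y_1,-2y_2,-3h,-4\sin\theta)$. The orbit of a ready point with $y\in P_i$ behaves as follows.*

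*(a) Suppose that the new state is nonzero. Then $\dot\theta=1$ and $y_1\ge3$ until $\theta=7\pi/3$. For $5\pi/3\le\theta\le7\pi/3$, the orbit is at $(T_iy,h',\theta)$, with $|h'-i|\le1/4$.*

*(b) Suppose that the new state is zero. Then the orbit converges to $p^*$, uniformly over such ready points.*

*In both cases, the part of the orbit described stays at a uniformly positive distance from $M\setminus\Omega$.*

*Proof.* All auxiliary functions below are $C^{21}$ and piecewise polynomial, with rational coefficients. Let $S$ be nondecreasing, equal to $0$ on $(-\infty,-1/2]$ and to $1$ on $[1/2,\infty)$. Put $s_1(\theta)=S(-\cos\theta)$ and $s_2(\theta)=S(\cos\theta)$. Let $\mathcal I(y)$ be bounded and equal to $i$ on $P_i$. Let $\chi_0$ equal $1$ on $[-1/4,1/4]$ and vanish outside $(-1/2,1/2)$.

For $s\in[0,1]$, the affine map $T_i^s=(1-s)\mathrm{Id}+sT_i$ is invertible. The paths $s\mapsto T_i^sy$ are the trajectories of the rational field

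$$Y_i(s,y)=(T_i-\mathrm{Id})\big((T_i^s)^{-1}y\big).$$

Choose an integer $L_1$ with $e^{-L_1}(I+1)\le1/4$. Define $V_0$ by $\dot\theta=1$ and

$$\begin{aligned}
\dot y&=0,&\dot h&=-L_1s_1'(\theta)(h-\mathcal I(y))&&(0\le\theta\le\pi),\\
\dot y&=s_2'(\theta)\sum_i\chi_0(h-i)Y_i(s_2(\theta),y),\quad&\dot h&=0&&(\pi\le\theta\le2\pi).
\end{aligned}$$

Where $|\cos\theta|\ge1/2$, we have $V_0=(0,0,0,1)$, so the two formulas fit together. From a ready point, the first phase brings $h$ within $1/4$ of $i$. The second moves $y$ along a segment to $T_iy$, which it reaches by $\theta=5\pi/3$.

Next let $\zeta=\zeta_1(y_1)\zeta_2(\cos\theta)$, where both factors take values in $[0,1]$. We require that $\zeta_1$ be $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$, and that $\zeta_2$ be $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$. Set

$$V=(1-\zeta)V_0+\zeta\cdot(-y_1,-2y_2,-3h,-4\sin\theta).$$

This field grows at most linearly, so it is complete. At a zero we must have $\zeta>0$, $y=0$, $h=0$ and $1-\zeta=4\zeta\sin\theta$. Hence every zero other than $p^*$ has $y=0$, $h=0$ and $0.7<\theta<\pi/3$.

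For a large integer $R_0$, let

$$\Omega=\{\|y\|\le R_0,\ |h|\le R_0\}\setminus\{y_1<1,\ 1/2<\theta<3/2\}.$$

The only zero near $\Omega$ is $p^*$, with eigenvalues $-1,-2,-3,-4$. So $V$ is admissible on $\Omega$.

In case (a), $y_1\ge3$ along the orbit of $V_0$, so $V=V_0$ there. In case (b), the orbit follows $V_0$ until $\theta=5\pi/3$. It then lies in the compact set

$$Z=[-1,2]^2\times[0,I+1]\times[-\pi/3,0].$$

This set is forward invariant. On it, $\dot\theta>0$ for $\theta<0$, so $\theta$ tends to $0$. Eventually $\zeta=1$, and $(y,h)$ tends to $0$ as well. The convergence is uniform because $Z$ is compact and $p^*$ is asymptotically stable.

Finally, the orbits considered are uniformly bounded, and they have $y_1\ge3$ whenever $1/4\le\theta\le\pi$ modulo $2\pi$. This gives the last assertion for large $R_0$. □

**Theorem 2.** *Let $w$ be an adaptive rule and let $1/2<\gamma\le1$. There exist a map $f:\mathbb R^{10}\to\mathbb R^2$ with one kink, semialgebraic if $w$ is, a point $x^*\in S^*$ and a number $r_0>0$ with the following property.*

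*From any Turing machine $\mathcal M$ one can compute $x_{\mathcal M}\in\mathbb Q^{10}$ and a rational $\varepsilon>0$ such that every run starting in $B[x_{\mathcal M};\varepsilon]$, with steps satisfying (3) and $\beta_k\le\varepsilon(k+1)^{-\gamma}$, obeys this alternative:*

*(a) if $\mathcal M$ halts on the empty input, then $x^k\to x^*$;*

*(b) otherwise, $\operatorname{dist}(x^k,S^*)\ge r_0$ for all $k$.*

*Proof.* Decreasing $\gamma$ enlarges the class of steps, so assume that $\gamma<1$. Put $\alpha=\gamma/(1-\gamma)$. Then $\alpha>1$, and we fix $\alpha'\in(1,\alpha)$.

Apply Lemma 4, Proposition 3, and Proposition 2 with $d=4$. Put $x^*=\iota(p^*)$, which lies in $S^*$. The compact set $\Omega\cap\{y_1\ge2\}$ contains no zero of $V$, and $S^*$ is closed. So the image of this set under $\iota$ is at a distance $2r_0>0$ from $S^*$. None of these objects, and none of the constants $C$ below, depends on $\mathcal M$.

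Given $\mathcal M$, let $\bar y^j$ be the code of the configuration of the two-stack machine at time $j$. Set

$$p=(\bar y^0,1,0),\qquad\varepsilon=\frac1{C_*\ell_0\Gamma^{\ell_0}}, \tag{21}$$

where $C_*$ is a sufficiently large integer, independent of $\mathcal M$. Since $\iota$ is semialgebraic, we can compute a rational point $x_{\mathcal M}$ within $\varepsilon$ of $\iota(p)$.

**Step 1: the gauge.** Since $t_k\le\beta_k$, we have $\alpha+\tau_k\le2(k+1)^{1-\gamma}/(1-\gamma)$. Define

$$\mu(\tau)=\varepsilon\Big(\frac2{1-\gamma}\Big)^\alpha(\alpha+\tau)^{-\alpha}.$$

This is a gauge, with $t_k\le\mu(\tau_k)$ and $2\varepsilon\le\mu(0)\le\varepsilon_0$. So Proposition 2(c) and (17) apply. As long as $p^k\in\Omega$, the numbers $\eta_k$ are bounded. Thus $\tau_k$ cannot remain bounded while $p^k$ stays in $\Omega$.

**Step 2: the simulation.** Let $k_j$ be the first index with $\tau_k\ge2\pi j$. Let $y^j$ be the $y$ component of $p^{k_j}$. We claim that, for every $j$ at which the machine has not halted:

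* $p^k\in\Omega$ for all $k\le k_j$;
* $p^{k_j}$ is ready;
* both coordinates of $y^j-\bar y^j$ are at most $1/(4\Gamma)$ in absolute value.

This holds for $j=0$, because $\|p^0-p\|\le C\varepsilon$. Suppose that it holds up to $j$, and that the next state is nonzero. Then $y^j$ and $\bar y^j$ lie in the same box $P_i$, and $\bar y^{j+1}=T_i\bar y^j$.

By (17) and Proposition 3(a), the points $p^k$ stay in $\Omega\cap\{y_1\ge2\}$ until the index $k_{j+1}$, and

$$\|y^{j+1}-T_iy^j\|\le C\varepsilon(j+1)^{-\alpha}. \tag{22}$$

At that index the $h$ coordinate is within $1/2$ of $i$. The angle has advanced by $\tau_{k_{j+1}}-\tau_{k_j}$, up to an error of at most $C\varepsilon(j+1)^{-\alpha}$. These errors are summable, and $0\le\tau_{k_{j+1}}-2\pi(j+1)\le\varepsilon$. Hence the angle of $p^{k_{j+1}}$ is within $C\varepsilon\le1/5$ of $0$.

It remains to bound $y^{j+1}-\bar y^{j+1}$. Fix one of the stacks. Let $e_l$ be the absolute error in its coordinate at machine time $l$, multiplied by $\Gamma$ to the power of its height at that time.

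The affine maps for keeping, pushing and popping leave this scaled error unchanged. The map for cleaning divides it by $\Gamma$. So (22) and Lemma 4(b) give, for $l\le j$,

$$e_{l+1}\le\lambda_le_l+C\varepsilon\Gamma^{\ell_0}(l+1)^{\alpha'-\alpha}, \tag{23}$$

where $\lambda_l=1/\Gamma$ if step $l$ cleans the stack, and $\lambda_l=1$ otherwise.

Divide the steps into blocks, starting a new block at each cleaning. By Lemma 4, a block starting at time $l$ has at most $C(\ell_0+\log(l+2))$ steps. Since $\alpha'<\alpha$, the last terms of (23) add up to at most $C\varepsilon\ell_0\Gamma^{\ell_0}$ over any block.

Each cleaning divides all earlier contributions by $\Gamma\ge3$, and $e_0\le C\varepsilon\Gamma^{\ell_0}$. Summing a geometric series, we get

$$e_{j+1}\le C\varepsilon\ell_0\Gamma^{\ell_0}=\frac C{C_*}\le\frac1{4\Gamma}.$$

The unscaled error is no larger. This proves the claim.

**Step 3: the alternative.** Suppose that $\mathcal M$ does not halt. Then $p^k\in\Omega\cap\{y_1\ge2\}$ for all $k$. Also $\|x^k-\iota(p^k)\|\le C\varepsilon\le r_0$, by (10). This proves (b).

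Suppose now that $\mathcal M$ halts, and let $j$ be the last time with a nonzero state. Use $(y,h,\theta)$ as coordinates near $p^*=0$. On a small ball $B[0;\delta]\subset\Omega$, the flow satisfies $\|\varphi_t(p')\|\le e^{-t}\|p'\|$.

By Proposition 3(b), the orbit of $p^{k_j}$ enters $B[0;\delta/2]$ within a time that does not depend on $\mathcal M$. By (17), for large $C_*$, the points $p^k$ follow this orbit within $\Omega$ and enter $B[0;\delta]$. In that ball, (10) gives

$$\|p^{k+1}\|\le e^{-t_k}\|p^k\|+Ct_k\mu(\tau_k).$$

Since $\mu(0)$ is small, the points remain in the ball. Hence $\tau_k\to\infty$ and $\mu(\tau_k)\to0$, and the last inequality implies $p^k\to p^*$. By (10), $x^k\to x^*$. □

For the original method, the steps too can be fixed in advance, so that only the starting point varies.

**Corollary 1.** *Let $1/2<\gamma\le1$. There is a semialgebraic map $\tilde f:\mathbb R^{11}\to\mathbb R^2$ with one kink such that, for Algorithm A of [3] with $\beta_k=(k+1)^{-\gamma}$, neither of the following properties of a rational starting point is decidable:*

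*(a) the run converges to a weakly efficient point;*

*(b) the run has a weakly efficient cluster point.*

*Moreover, for some $r_0>0$, no computable function of the rational starting point bounds the number of iterations that the runs in (a) need to come closer than $r_0$ to the solution set.*

*Proof.* Take a rational $\gamma'\in(1/2,\gamma)$. Let $f$ be given by Theorem 2 for the rule (5) and the exponent $\gamma'$. Put

$$\tilde f(v,x)=f(x)+\tfrac12v^2\mathbf 1,\qquad v\in\mathbb R.$$

Its solution set is $\{0\}\times S^*$.

The new variable adds the constant $v^2$ to the function minimized in (5), so it does not affect the weights. It changes the normalization from $\eta_k$ to $\tilde\eta_k=(\eta_k^2+(v^k)^2)^{1/2}$. Therefore $\{x^k\}$ is a run for $f$ with the steps $\beta_k'=\beta_k\eta_k/\tilde\eta_k$, and

$$v^{k+1}=(1-\beta_k/\tilde\eta_k)v^k.$$

For $v^0>0$, we have $\max\{0,v^0-k\}\le v^k\le v^0$. Since $\eta_k\ge1$, it follows that $\beta_k/(1+v^0)\le\beta_k'\le\beta_k$. So $\{\beta'_k\}$ satisfies (3).

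Given $\mathcal M$, take $x^0=x_{\mathcal M}$ and $\varepsilon$ from Theorem 2. Compute $k_0$ such that $\beta_k\le\varepsilon(k+1)^{-\gamma'}$ for all $k\ge k_0$. Every iteration moves the point by at most $1$. Hence, by Proposition 2(a), we can compute an integer $\bar\eta$ that bounds $\eta_k$ for $k<k_0$, whatever $v^0$ is.

Choose $v^0=k_0+\bar\eta/\varepsilon$. Then $\beta_k'\le\varepsilon\beta_k$ for $k<k_0$. Consequently $\beta_k'\le\varepsilon(k+1)^{-\gamma'}$ for all $k$, and Theorem 2 applies.

If $\mathcal M$ halts, then $x^k\to x^*$. In that case $\tilde\eta_k$ is bounded, so $v^k\to0$, and both (a) and (b) hold. If $\mathcal M$ does not halt, the run stays at distance at least $r_0$ from the solution set, and both fail. Deciding either property would therefore solve the halting problem.

Finally, suppose that the two-stack machine halts at time $j+1$. The proof of Theorem 2 shows that the run stays at distance at least $r_0$ from the solution set up to the index $k_j$, and $k_j\ge\tau_{k_j}\ge j$. A computable bound on the number of iterations would thus give a computable bound on halting times, which is impossible. □

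Thus hypothesis (2) cannot be traded for strong convexity and semialgebraicity. Every decidable condition on the starting point that guarantees success on the problem of Corollary 1 must exclude some successful runs. Changing the weighting rule does not remove the phenomenon: by Proposition 1, a scale-invariant rule that is analytic on the positive definite matrices is either a fixed weighted sum there, or satisfies Theorems 1 and 2.

Our problems are built for the purpose, and the results say nothing about typical instances. We have not tried to minimize the dimensions. Theorem 2 covers all power laws that are square summable but not summable. We do not know whether undecidability holds for every step sequence with these two properties, or for piecewise quadratic objectives.
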